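# BAIRE CLASSES OF SOLUTIONS FOR C-PSEUDOMONOTONE VARIATIONAL INEQUALITIES OVER PRODUCTS OF SETS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We determine how irregular the unique solution of a parametric C-pseudomonotone variational inequality can be. The spaces are separable and reflexive, the mappings are bounded and norm-to-weak upper semi-continuous, and the constraint sets are uniformly bounded and Mosco continuous. Under the condition on the parameter that gives closedness in the Brézis pseudomonotone case, every scalar component of the solution is of Baire class one, and every $[0,1]$-valued function of this class occurs. Without that condition, and for single-valued mappings, the exact class is two.

*Mathematics subject classification:* 47J20, 49J40, 26A21.

*Keywords and phrases:* parametric variational inequality; C-pseudomonotone mapping; closedness of the solution mapping; Baire class.

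## 1. Introduction

In [10], Inoan proved two theorems on variational inequalities over products of sets under two different hypotheses. Existence (Theorem 6 there) holds for C-pseudomonotone mappings. Closedness of the solution mapping (Theorem 12 there) is obtained for mappings that are pseudomonotone in the sense of Brézis [4]. The related closedness theorems of Bogdan and Kolumbán ([1], [2], [3]) also use the latter notion, and the monotone case goes back to Mosco [15]. We ask how much of the second theorem survives for C-pseudomonotone mappings. We know of no earlier answer.

We work in separable reflexive spaces, with bounded, norm-to-weak upper semi-continuous mappings and uniformly bounded sets. In Section 2 we keep all the other hypotheses of the closedness theorem and construct uniquely solvable problems in which one component of the solution is any prescribed $[0,1]$-valued function of Baire class one. In particular, closedness can fail for almost every parameter in $[0,1]$. This happens even for a fixed Hölder continuous operator, when the only moving object is a disc translated along a circle. If the right-hand side may also vary in a weakly continuous way, every $[0,1]$-valued function of class two occurs.

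In Section 3 we prove that these classes cannot be exceeded, the second one for single-valued mappings.

## 2. Solutions with prescribed behavior

Let $X_1,\dots,X_n$ be real separable reflexive Banach spaces, $X=\prod_i X_i$, and let $M$ be a separable metric space. Let $F=(F_1,\dots,F_n)$, where $F_i:X\times M\to 2^{X_i^*}$ has nonempty values. Let $K(\mu)=\prod_iK_i(\mu)$, with $K_i(\mu)\subset X_i$ nonempty, closed and convex. Put

$$h_\mu(x,y)=\sum_{i=1}^n\sup_{f_i\in F_i(x,\mu)}\langle f_i,y_i-x_i\rangle .$$

We study the problem

$$\text{find } x\in K(\mu)\ \text{ such that }\ h_\mu(x,y)\geqslant0,\quad\forall\,y\in K(\mu).\tag*{$(\mathrm{VI})_\mu$}$$

Passing to closed convex hulls does not change $h_\mu$, so we take the values of $F$ closed and convex.

Let $S(\mu)$ be the solution set. We call $S$ *closed at* $\mu$ if $\mu_k\to\mu$, $x_k\in S(\mu_k)$ and $x_k\rightharpoonup x$ imply $x\in S(\mu)$.

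The next notion was studied in [6], [11] and, under the name of 0-segmentary closedness, in [7]. We use it in the form given in [10].

DEFINITION 1. $F(\cdot,\mu)$ is *C-pseudomonotone* if $h_\mu(x,y)\geqslant0$ whenever $x,y\in X$ and there is a net $x^\alpha\rightharpoonup x$ with $h_\mu(x^\alpha,z)\geqslant0$ for all $\alpha$ and all $z\in[x,y]$.

We use the following hypotheses.

**(H1)** $F(\cdot,\mu)$ is C-pseudomonotone for every $\mu$.

**(H2)** All the sets $K(\mu)$ lie in one ball, and $K$ is Mosco continuous. That is, if $\mu_k\to\mu$, then weak cluster points of sequences $x_k\in K(\mu_k)$ belong to $K(\mu)$, and every point of $K(\mu)$ is the norm limit of such a sequence.

**(H3)** $F$ is bounded on $B\times M$ for each bounded $B\subset X$. For each $y$, the function $(x,\mu)\mapsto h_\mu(x,y)$ is upper semi-continuous when $X$ has the norm topology.

**(H4)** If $\mu_k\to\mu$ and $(x_k)$ converges weakly, then $\limsup_k\,[h_{\mu_k}(x_k,y)-h_\mu(x_k,y)]\leqslant0$ for every $y\in X$.

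Mosco continuity and (H4) are conditions (b) and (c) of [10, Theorem 12], imposed at every parameter. Condition (d) there follows from boundedness. Thus (H1) takes the place of condition (a), the pseudomonotonicity of Brézis type. For bounded mappings, (a) and (H4) already imply the semi-continuity in (H3).

By (H3), $h_\mu(x,y)$ is upper semi-continuous in all three variables. With (H2), this shows that norm limits of solutions are solutions, so our examples must be infinite-dimensional. When solutions are unique, closedness at $\mu$ means weak continuity of the solution at $\mu$.

A real function is of *class one* if it is the pointwise limit of a sequence of continuous functions. It is of *class two* if it is such a limit of functions of class one.

LEMMA 2. (Lebesgue–Hausdorff; see [14, Section 24]) *A real function on a metric space is of class one if and only if the preimages of open sets are $F_\sigma$. It is of class two if and only if they are $G_{\delta\sigma}$.*

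We first encode a sequence of closed sets in a weakly continuous map. This is a version of the standard device for making closed sets open (see [14, Section 13]).

Let $(e_k)_{k\geqslant0}$ be the usual basis of $\ell^2$, and put

$$\gamma(k+r)=\cos\frac{\pi r}2\,e_k+\sin\frac{\pi r}2\,e_{k+1},\qquad 0\leqslant r\leqslant1 .$$

This curve is $\frac\pi2$-Lipschitz, lies on the unit sphere and tends weakly to $0$. Let $E$ be the Hilbert sum of copies of $\ell^2$ indexed by $j\geqslant1$, and let $B_E$ be its closed unit ball.

For closed subsets $C_1,C_2,\dots$ of a metric space $(T,d)$, put $d_j(t)=\min\{1,\operatorname{dist}(t,C_j)\}$ and

$$\gamma_j(t)=\begin{cases}\gamma(-\log d_j(t)),&t\notin C_j,\\0,&t\in C_j,\end{cases}\qquad c(t)=\big(2^{-j}\gamma_j(t)\big)_{j\geqslant1}\in B_E .$$

We call $c$ the *code* of $(C_j)$. The maps $\gamma_j$ and $c$ are weakly continuous, so the graph of $c$ is closed in $T\times E$. The set $\{(t,c(t)):t\in C_j\}$ is both open and closed in this graph, because $\|\gamma_j\|$ equals $0$ on $C_j$ and $1$ elsewhere.

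From now on $H=\mathbb R\times E$ and $D=[0,1]\times B_E$. Hilbert spaces are identified with their duals.

LEMMA 3. *Let $T_0$ be a closed subset of a metric space $T$, and let $\varphi:T_0\to[0,1]$ be of class one. There are $s:T\to D$ and $\Phi:H\times T\to H$ such that:*

*(i) the first component of $s$ equals $\varphi$ on $T_0$, and the second is weakly continuous,*

*(ii) $\Phi$ is bounded and Lipschitz on $B\times T$ for each bounded $B\subset H$,*

*(iii) $s(t)$ is the only $x\in D$ such that $\langle\Phi(x,t),y-x\rangle\geqslant0$ for all $y\in D$,*

*(iv) for $\bar x\in H$, $\bar t\in T$ and $\rho>0$ there is a weak neighborhood $W$ of $\bar x$ such that*

$$\langle\Phi(x,t),x-\bar x\rangle>-\tfrac14d(t,\bar t)^2\qquad\text{whenever } t\in T,\ x\in W,\ \|x-\bar x\|\geqslant\rho .$$

*Proof.* By Lemma 2, there are closed sets $C_j\subset T_0$ such that the preimage under $\varphi$ of each rational open interval is a union of some of them. Let $c$ be their code on $T$. The function $(t,c(t))\mapsto\varphi(t)$ is continuous on the closed set $\{(t,c(t)):t\in T_0\}$. By Tietze's theorem it has a continuous extension $\Psi:T\times E\to[0,1]$. The map $s(t)=(\Psi(t,c(t)),c(t))$ satisfies (i).

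We next obtain $s(t)$ as a fixed point. As in Kakutani's example [13], a small displacement in a new direction is used to remove a fixed point. For $\xi=(\xi_j)\in E$ put

$$G_j(\xi,t)=\min\big\{2^{-j},\ \langle\xi_j,\gamma_j(t)\rangle^++2^{-j}d_j(t)\big\}\,\gamma_j(t).$$

The scalar factor is continuous and vanishes for $t\in C_j$, while $\gamma_j$ is norm continuous off $C_j$. Hence $G_j$ is continuous. Since $\|G_j\|\leqslant2^{-j}$, so is $G=(G_j):E\times T\to B_E$. For fixed $t$, its values lie in the compact set $\{(\lambda_j\gamma_j(t))_j:0\leqslant\lambda_j\leqslant2^{-j}\}$.

If $t\in C_j$, the equation $\xi_j=G_j(\xi,t)$ says that $\xi_j=0$. Otherwise it says that $\xi_j=\lambda\gamma_j(t)$ with $0\leqslant\lambda=\min\{2^{-j},\lambda+2^{-j}d_j(t)\}$, that is, $\lambda=2^{-j}$. Therefore $s(t)$ is the only fixed point of $g(\cdot,t)$, where

$$g(x,t)=(\Psi(t,\xi),G(\xi,t))\in D,\qquad x=(r,\xi)\in H.$$

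Let $E_0\subset E$ consist of the vectors with finitely many nonzero scalar coordinates, all rational. For $\xi\in E_0$ the map $G(\xi,\cdot)$ is Lipschitz. Indeed, $G_j(\xi,t)$ is a function of $\delta=d_j(t)\in[0,1]$. If $\xi_j=0$, this function is $2^{-j}\delta\,\gamma(-\log\delta)$, which is $3\cdot2^{-j}$-Lipschitz. For each of the finitely many other $j$, it has the same expression for small $\delta$ and is Lipschitz on every interval $[\delta_0,1]$ with $\delta_0>0$.

Enumerate $(\mathbb Q\cap[0,1])\times E_0$ as $(r_m,\xi^m)_{m\geqslant1}$. The map $g_m(t)=(r_m,G(\xi^m,t))\in D$ has a Lipschitz constant $L_m\geqslant1$. By density, the open sets

$$O_m=\{(x,t):\|g_m(t)-g(x,t)\|<\|x-g(x,t)\|\}$$

have union $\{(x,t):x\neq s(t)\}$. Let $\psi_m$ be the distance to the complement of $O_m$, truncated at $1$, and define

$$\Phi(x,t)=\sum_{m\geqslant1}\alpha_m\psi_m(x,t)\,(x-g_m(t)),\qquad\alpha_m=2^{-m-2}L_m^{-2}.$$

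The bounds and Lipschitz constants of the terms on $B\times T$ are summable, which gives (ii).

We have $\Phi(s(t),t)=0$. If $x\neq s(t)$, take $y=g(x,t)\in D$. At least one $\psi_m(x,t)$ is positive, and for every such $m$,

$$\langle x-g_m(t),y-x\rangle=-\|y-x\|^2+\langle y-g_m(t),y-x\rangle<0 .$$

This proves (iii).

For (iv), the set $\{g_m(\bar t):m\geqslant1\}$ is relatively compact, so it has a finite $\rho/8$-net $\Sigma$. Let

$$W=\{x:|\langle\bar x-v,x-\bar x\rangle|<\rho^2/8\ \text{ for all }v\in\Sigma\},$$

with the point $s(\bar t)$ removed if it differs from $\bar x$. For $x\in W$ with $\|x-\bar x\|\geqslant\rho$,

$$\langle x-g_m(t),x-\bar x\rangle\geqslant\tfrac34\|x-\bar x\|^2-L_m\,d(t,\bar t)\,\|x-\bar x\|\geqslant\tfrac14\rho^2-\tfrac12L_m^2\,d(t,\bar t)^2 .$$

Summing over $m$ gives

$$\langle\Phi(x,t),x-\bar x\rangle\geqslant\tfrac14\rho^2\sum_m\alpha_m\psi_m(x,t)-\tfrac18d(t,\bar t)^2 .$$

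The right side exceeds $-\frac14d(t,\bar t)^2$ unless $t=\bar t$ and $x=s(\bar t)$, and this case has been excluded. □

The next lemma allows the parameter $t$ to become part of the unknown.

LEMMA 4. *Let $\Phi$ be as in Lemma 3. Let $Y$ be a separable Hilbert space, $b\in Y$, $\tau:Y\to T$ a $1$-Lipschitz map and $\omega:Y\to[0,1]$ a continuous function. Assume that, for each $\bar u\in Y$ and $\varepsilon>0$,*

$$\varepsilon\,\omega(u)+\|u-b\|^2\geqslant\|\bar u-b\|^2\quad\text{for all $u$ in some weak neighborhood of }\bar u.\tag{1}$$

*Then $A(x,u)=\big(\Phi(x,\tau(u))+\omega(u)x,\ u-b\big)$ is C-pseudomonotone on $H\times Y$.*

*Proof.* Let $w^\alpha=(x^\alpha,u^\alpha)\rightharpoonup\bar w=(\bar x,\bar u)$ be a net, possibly unbounded, with $\langle A(w^\alpha),w^\alpha-\bar w\rangle\leqslant0$. Since $A$ is continuous, it suffices to prove that the net converges in norm.

Fix $\rho>0$ and take $W$ from Lemma 3(iv), with $\bar t=\tau(\bar u)$. Shrink it so that $|\langle\bar x,x-\bar x\rangle|<\rho^2/2$ on $W$. We use the identity

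$$2\langle u-b,u-\bar u\rangle=\|u-\bar u\|^2+\|u-b\|^2-\|\bar u-b\|^2 .$$

For $w=(x,u)$ with $x\in W$ and $\|x-\bar x\|\geqslant\rho$, it gives

$$\langle A(w),w-\bar w\rangle>\tfrac14\|u-\bar u\|^2+\tfrac12\big(\rho^2\omega(u)+\|u-b\|^2-\|\bar u-b\|^2\big).$$

By (1), the right side is nonnegative on a weak neighborhood of $\bar u$. Hence $\|x^\alpha-\bar x\|<\rho$ eventually, and so $x^\alpha\to\bar x$.

The $H$-component of $A(w^\alpha)$ is now eventually bounded. Consequently $\limsup_\alpha\langle u^\alpha-b,u^\alpha-\bar u\rangle\leqslant0$, which gives $u^\alpha\to\bar u$. □

In the first example only the mapping depends on the parameter.

THEOREM 5. *Let $\varphi:M\to[0,1]$ be of class one. On $X=\mathbb R\times E$, with $K(\mu)\equiv D$, there is a single-valued $F$ such that:*

*(a) (H1)–(H4) hold, and $F$ is Lipschitz on $B\times M$ for each bounded $B$,*

*(b) each $(\mathrm{VI})_\mu$ has exactly one solution, and its first component is $\varphi(\mu)$,*

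*(c) $S$ is closed at $\mu$ if and only if $\varphi$ is continuous at $\mu$.*

*Proof.* Take $T=T_0=M$ and $F=\Phi$. Lemma 4 with $Y=\{0\}$, $\omega=0$ and $\tau(0)=\mu$ gives (H1). The other assertions follow from Lemma 3(i)–(iii). □

In the second example only the set depends on the parameter. Put $a(\mu)=(\cos\mu,\sin\mu)$, and let $\Delta(\mu)\subset\mathbb R^2$ be the closed disc with center $2a(\mu)$ and radius $1$.

THEOREM 6. *Let $M=[0,1]$, $X=\mathbb R\times E\times\mathbb R^2$ and $K(\mu)=D\times\Delta(\mu)$. For every $\varphi:M\to[0,1]$ of class one there is a single-valued $F$, independent of $\mu$, for which (H1)–(H4) and assertions (b), (c) of Theorem 5 hold. On bounded sets, $F$ is Hölder continuous with every exponent less than $1$.*

*Proof.* Apply Lemma 3 with $T=\mathbb R^2$, $T_0=a([0,1])$ and the function $a(\mu)\mapsto\varphi(\mu)$. For $u\in\mathbb R^2$ put

$$\delta(u)=\min\{1,|\,\|u\|^2-1|\},\qquad\omega(u)=\delta(u)\,(1-\log\delta(u)),$$

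with $\omega=0$ where $\delta=0$. Define

$$F(x,u)=\big(\Phi(x,u)+\omega(u)x,\ u\big).$$

Hölder continuity and (H2)–(H4) are immediate.

We check (1) with $b=0$. If $\|\bar u\|\neq1$, it follows from $\omega(\bar u)>0$. If $\|\bar u\|=1$, it follows from $\varepsilon\delta(1-\log\delta)\geqslant\delta$ for small $\delta$. Lemma 4 gives (H1).

The inequality over the product splits into one inequality on $D$ and one on $\Delta(\mu)$. The second says that $u$ is the point of $\Delta(\mu)$ nearest to the origin, so $u=a(\mu)$. Then $\omega(u)=0$, and the first says that $x=s(a(\mu))$. Lemma 3(i) gives (b) and (c). □

REMARK 7. Let $N=\bigcup_jN_j$, where the sets $N_j\subset[0,1]$ are closed and nowhere dense. The function $\sum_j2^{-j}\mathbf 1_{N_j}$ is of class one and is discontinuous exactly on $N$. Thus, in both theorems, closedness can fail on any prescribed meager $F_\sigma$ subset of $[0,1]$. Such a set can have Lebesgue measure $1$.

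We now add a weakly continuous right-hand side.

THEOREM 8. *Let $\varphi:M\to[0,1]$ be of class two. On $X=\mathbb R\times E\times E$, with $K(\mu)\equiv D\times B_E$, there is a single-valued $F$ satisfying (H1)–(H3) such that each $(\mathrm{VI})_\mu$ has exactly one solution, with first component $\varphi(\mu)$. Moreover, $F(w,\mu)=F^0(w,\mu)-f(\mu)$, where $F^0$ satisfies (H4) and $f$ is weakly continuous.*

*Proof.* By Lemma 2, there are closed sets $C_j\subset M$ such that the preimage of each rational open interval is a countable union of sets of the form $M\setminus\bigcup_{j\in J}C_j$. Let $b:M\to B_E$ be their code. Give $T=M\times E$ the sum metric, and let $T_0$ be the graph of $b$. Each $C_j$ becomes open in $T_0$, so $(\mu,b(\mu))\mapsto\varphi(\mu)$ is of class one on $T_0$. Apply Lemma 3 to this function.

With an orthonormal basis $(v_l)_{l\geqslant1}$ of $E$, put

$$\omega_\mu(u)=\sum_l2^{-l}\min\{1,|\langle u-b(\mu),v_l\rangle|\},$$

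$$F(x,u,\mu)=\big(\Phi(x,(\mu,u))+\omega_\mu(u)x,\ u-b(\mu)\big).$$

Condition (1) is trivial at $\bar u=b(\mu)$. At any other point it holds because $\omega_\mu(\bar u)>0$, $\omega_\mu$ is weakly continuous, and the norm is weakly lower semi-continuous. Lemma 4 with $\tau(u)=(\mu,u)$ gives (H1).

Let $f(\mu)=(0,b(\mu))$ and $F^0=F+f$. If $\mu_k\to\mu$, then $\omega_{\mu_k}\to\omega_\mu$ uniformly, so $F^0(\cdot,\mu_k)\to F^0(\cdot,\mu)$ uniformly on bounded sets. This gives (H4) for $F^0$ and (H3) for $F$.

Finally, the inequality on the last factor says that $u=b(\mu)$. The inequality on $D$ then says that $x=s(\mu,b(\mu))$. □

For the characteristic function of the rationals in $[0,1]$, we obtain a solution mapping that is closed at no point.

## 3. A regularity result

We show that the examples above are the worst possible. Continuity outside a meager set is classical for upper semi-continuous compact-valued maps [8] and for pointwise limits of continuous maps (see [9] for an application to attractors). Here $S$ need not be upper semi-continuous, and no approximating sequence is given. We use instead finite-dimensional problems and the following standard consequence of Kakutani's fixed point theorem [12].

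LEMMA 9. *Let $C\subset\mathbb R^m$ be nonempty, compact and convex. Let $G:C\to2^{\mathbb R^m}$ be bounded, with closed graph and nonempty convex values. Then there are $p\in C$ and $g\in G(p)$ such that $\langle g,y-p\rangle\geqslant0$ for all $y\in C$.*

Throughout this section (H1)–(H3) are assumed. Choose $R>0$ bounding the norms of the points of all $K(\mu)$, and let $\mathbb B$ be the closed ball of radius $R+1$ about $0$. Its weak topology is compact and metrizable. Fix a countable base $\mathcal U$ of this topology, closed under finite unions, and write $\overline V$ for weak closure.

For a polytope $P$, let $S(\mu,P)$ be the solution set of $(\mathrm{VI})_\mu$ with $P$ in place of $K(\mu)$. It is compact by (H3).

The next lemma is a form of the compactness argument in [5].

LEMMA 10. *Let $C\subset K(\mu)\setminus S(\mu)$ be weakly compact. There are a polytope $P\subset K(\mu)$ and $U\in\mathcal U$ with $C\subset U$ such that*

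$$\inf_{z\in P}h_\mu(w,z)<0,\qquad\forall\,w\in U.\tag{2}$$

*In particular, $S(\mu)$ is weakly compact.*

*Proof.* For $x\in C$ choose $y_x\in K(\mu)$ with $h_\mu(x,y_x)<0$. By (H1), $x$ has a neighborhood $U_x\in\mathcal U$ in which every $w$ satisfies $h_\mu(w,z)<0$ for some $z\in[x,y_x]$. Take a finite subcover, its union $U$, and the convex hull $P$ of the corresponding segments. When $C$ is a single point, this shows that $S(\mu)$ is weakly closed. □

LEMMA 11. *Suppose that (H4) holds or that $F$ is single-valued. For each $V\in\mathcal U$ there is a set $A_V\subset M$ with*

$$\{\mu:S(\mu)\subset V\}\subset A_V\subset\{\mu:S(\mu)\cap\overline V\neq\emptyset\}.$$

*It can be taken $F_\sigma$ in the first case and $G_{\delta\sigma}$ in the second.*

*Proof. Step 1: the first inclusion.* Consider the countably many triples $(U,O,\beta)$ of the following kind: $U\in\mathcal U$, $O$ belongs to a fixed countable base of $M$, and $\beta$ is a closed ball in some power $X^m$, with rational radius and center in a fixed countable dense set. Call the triple *admissible* if, for all $\mu\in O$,

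$$K(\mu)\subset U\cup V,\qquad S(\mu,\operatorname{co}Z)\subset V\quad\text{for all }Z\in\beta\cap K(\mu)^m.\tag{3}$$

For an admissible triple, let $A=A(U,O,\beta)$ be the set of $\nu\in O$ for which some $Z\in\beta\cap K(\nu)^m$ satisfies

$$\inf_{z\in\operatorname{co}Z}h_\nu(w,z)<0,\qquad\forall\,w\in U.\tag{4}$$

Suppose that $S(\nu)\subset V$. Lemma 10 gives $U\supset K(\nu)\setminus V$ and $Z\in K(\nu)^m$ satisfying (4). We claim that (3) holds for all sufficiently small $O\ni\nu$ and $\beta\ni Z$.

The first part follows from (H2) and weak compactness. If the second failed, there would be $\mu_k\to\nu$, $Z_k\to Z$ in norm, and $p_k\in S(\mu_k,\operatorname{co}Z_k)\setminus V$. A subsequence of $(p_k)$ would converge in norm to some $p\in\operatorname{co}Z\setminus V\subset U$. By (H3), $p\in S(\nu,\operatorname{co}Z)$, contrary to (4).

Thus $\nu$ belongs to one of the sets $A$. Under (H4) we define $A_V$ as the union of the sets $O\cap\operatorname{cl}A$ over all admissible triples. It is $F_\sigma$.

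*Step 2: an auxiliary inequality.* Let $\mu\in O\cap\operatorname{cl}A$, and suppose that $S(\mu)\cap\overline V=\emptyset$. Take $\nu_k\in A$ with $\nu_k\to\mu$, and corresponding tuples $Z_k=(z_{k1},\dots,z_{km})$. Along a subsequence,

$$Z_k\rightharpoonup Z=(z_1,\dots,z_m)\in\beta\cap K(\mu)^m.$$

Put $Q=\operatorname{co}Z$. Apply Lemma 10 to $K(\mu)\cap\overline V$ and enlarge the polytope so that $Q\subset P\subset K(\mu)$. Then $S(\mu,P)\cap\overline V=\emptyset$. Also $S(\mu,P)\cap Q=\emptyset$, since by (3) this intersection is contained in $S(\mu,Q)\subset V$. Choose a continuous $\chi:P\to[0,1]$ with

$$\chi=1\ \text{ on }S(\mu,P),\qquad\chi=0\ \text{ on }Q\cup(P\cap\overline V).$$

Fix an inner product $(\cdot\,|\,\cdot)$ on the span of $P$. Let $\pi$ be the corresponding projection onto $Q$, and $q(p)=p-\pi(p)$. For $p\in P$ and $f\in X^*$ consider the inequality

$$(1-\chi(p))\langle f,y-p\rangle+\chi(p)\,(q(p)\,|\,y-p)\geqslant0,\qquad\forall\,y\in P.\tag{5}$$

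If $\chi(p)>0$, then $p\notin Q\cup V$. Hence $p\in U$ by (3), and $(q(p)\,|\,z_j-p)\leqslant-(q(p)\,|\,q(p))<0$. Taking $y=z_j$, we see that (5) and $\chi(p)>0$ imply

$$p\in U,\qquad\chi(p)<1,\qquad\langle f,z_j-p\rangle>0\quad(j=1,\dots,m).\tag{6}$$

*Step 3: the contradiction under (H4).* We cannot simply pass to the limit in (4), because the vectors $\xi_{kj}=z_{kj}-z_j$ tend to $0$ only weakly. We therefore include them among the feasible directions.

Fix $\eta>0$ with $2mR\eta\leqslant1$. To $(p,\theta)\in P\times[0,\eta]^m$ assign the set of all pairs

$$\Big((1-\chi(p))f|_{\operatorname{span}P}+\chi(p)(q(p)\,|\,\cdot),\ \ (\langle f,\xi_{kj}\rangle)_{j\leqslant m}\Big),\qquad f\in F\Big(p+\sum_j\theta_j\xi_{kj},\,\nu_k\Big).$$

This map is bounded and has compact convex values. Its support functions are upper semi-continuous by (H3), so its graph is closed. Lemma 9 yields

$$w_k=p_k+\sum_j\theta_{kj}\xi_{kj}\in\mathbb B,\qquad f_k\in F(w_k,\nu_k),$$

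such that $(p_k,f_k)$ satisfies (5) and $\theta_k$ minimizes $\sum_j\theta_j\langle f_k,\xi_{kj}\rangle$ on the cube. Thus

$$a_k:=\langle f_k,p_k-w_k\rangle=\eta\sum_j\max\{0,-\langle f_k,\xi_{kj}\rangle\}\geqslant0.\tag{7}$$

Along a subsequence, $p_k\to p$ and $f_k\rightharpoonup f$. Then $w_k\rightharpoonup p$, and $(p,f)$ satisfies (5).

We claim that $\chi(p)=0$. Suppose not, so that (6) holds.

Assume first that $a_k\geqslant3\varepsilon>0$ along a subsequence. Eventually along it, $h_{\nu_k}(w_k,p)\geqslant2\varepsilon$, and then $h_\mu(w_k,p)\geqslant\varepsilon$ by (H4). Since $F$ is bounded, $h_\mu(w_k,y)\geqslant0$ for all $y$ in a fixed ball about $p$. By (H1), $h_\mu(p,y)\geqslant0$ on this ball, and hence for all $y$ by homogeneity. So $p\in S(\mu,P)$, contrary to $\chi(p)<1$.

Therefore $a_k\to0$. By (7) and (6), for each $j$,

$$\langle f_k,z_{kj}-w_k\rangle\geqslant-\frac{a_k}\eta+\langle f_k,z_j-p_k\rangle+a_k\ \longrightarrow\ \langle f,z_j-p\rangle>0 .$$

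For large $k$ we have $w_k\in U$, and this contradicts (4) for $\nu_k$ and $Z_k$. The claim is proved.

Now (5) says that $\langle f,y-p\rangle\geqslant0$ on $P$. For all large $k$ in the subsequence we obtain

$$\|w_k-p\|\leqslant(2mR+1)\eta,\qquad h_{\nu_k}(w_k,y)\geqslant\langle f_k,y-p_k\rangle+a_k\geqslant-\eta\quad\forall\,y\in P.$$

Let $\eta\to0$ along a sequence for which the points $p=p(\eta)$ converge to some $p^0\in P$, and choose such indices $k=k(\eta)\to\infty$. Then $\chi(p^0)=0$, while (H3) gives $p^0\in S(\mu,P)$. This contradiction proves the second inclusion.

*Step 4: the single-valued case.* Here (H3) implies that $F$ is norm-to-weak continuous. Let $(x_l)$ be norm dense in $\mathbb B$, and give $M$ the finer metric

$$d'(\mu,\nu)=d(\mu,\nu)+\sum_l2^{-l}\min\{1,\|F(x_l,\mu)-F(x_l,\nu)\|\}.$$

The preimage of a closed ball under $F(x_l,\cdot)$ is $d$-closed. Since $M$ and $X^*$ are separable, the topology of $d'$ has a countable base of sets that are $F_\sigma$ for $d$. Thus $d'$-closed sets are $G_\delta$ for $d$. Define $A_V$ as before, using $d'$-closures. It is $G_{\delta\sigma}$.

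Repeat Step 2 with $d'(\nu_k,\mu)\to0$. Now $F(x_l,\nu_k)\to F(x_l,\mu)$ in norm, so (4) gives

$$\min_j\langle F(w,\mu),z_j-w\rangle\leqslant0\tag{8}$$

for $w=x_l\in U$. By density, (8) holds for all $w\in U$.

By Lemma 9, some $p\in P$ satisfies (5) with $f=F(p,\mu)$. If $\chi(p)=0$, then $p\in S(\mu,P)$, which is impossible. If $\chi(p)>0$, then (6) contradicts (8). □

THEOREM 12. *Assume (H1)–(H3).*

*(a) Suppose that (H4) holds. For every $\mu_0$ outside a meager subset of $M$ and every weakly open $W\supset S(\mu_0)$, we have $S(\mu)\cap W\neq\emptyset$ for all $\mu$ near $\mu_0$.*

*(b) Suppose that (H4) holds and that each $(\mathrm{VI})_\mu$ has a unique solution $x(\mu)$. Then $\langle x^*,x(\cdot)\rangle$ is of class one for every $x^*\in X^*$. The points at which $S$ is not closed form a meager $F_\sigma$ set.*

*(c) Suppose that $F$ is single-valued and that each $(\mathrm{VI})_\mu$ has a unique solution $x(\mu)$. Then $\langle x^*,x(\cdot)\rangle$ is of class two for every $x^*\in X^*$.*

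*Proof.* (a) Remove from $M$ the boundaries of all the closed sets $\operatorname{cl}A$ in Lemma 11, for all $V\in\mathcal U$. These are countably many nowhere dense sets.

Let $\mu_0$ be a remaining point. Since $S(\mu_0)$ is weakly compact, there is $V\in\mathcal U$ with $S(\mu_0)\subset V\subset\overline V\subset W$. Then $\mu_0$ belongs to one of the sets $O\cap\operatorname{cl}A\subset A_V$, and hence to its interior. Lemma 11 gives the assertion.

(b), (c) For every weakly open $W$, Lemma 11 gives

$$\{\mu:x(\mu)\in W\}=\bigcup\{A_V:V\in\mathcal U,\ \overline V\subset W\}.$$

The statements on classes follow from Lemma 2. In case (b), part (a) shows that $x(\cdot)$ is weakly continuous outside a meager set. The set of discontinuities of any map into a metrizable space is $F_\sigma$. □

Theorems 5 and 8 show that (b) and (c) are sharp. By Remark 7, for uniquely solvable problems on $M=[0,1]$ satisfying (H1)–(H4), the possible sets on which closedness fails are exactly the meager $F_\sigma$ sets.

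REMARK 13. In Theorem 6, Hölder continuity cannot in general be improved to local Lipschitz continuity, nor can the circular motion be replaced by uniform motion along a line.

More precisely, assume (H1)–(H3), with $M=[0,1]$ and $F$ single-valued and independent of $\mu$.

(i) If the graph of $K$ is convex, then $S$ is closed outside a countable set.

(ii) If $F$ is locally Lipschitz and solutions are unique, then $S$ is closed on a dense open set.

*Proof.* (i) For $U\in\mathcal U$, let $I_U$ be the set of $\mu$ such that $\inf_{z\in K(\mu)}\langle F(w),z-w\rangle<0$ for all $w\in U$. Convexity of the graph makes $I_U$ an interval.

Let $\mu_k\to\mu$, $x_k\in S(\mu_k)$ and $x_k\rightharpoonup x\notin S(\mu)$. By Lemma 10, $\mu\in I_U$ for some $U\ni x$. For large $k$ we have $x_k\in U$, so $\mu_k\notin I_U$. Thus $\mu$ is an endpoint of one of countably many intervals.

(ii) Call a weakly closed set $C$ *good* if $\mu_k\to\mu$, $x_k\in S(\mu_k)\cap C$ and $x_k\rightharpoonup x$ imply $x\in S(\mu)$. For such a set, $\{\mu:x(\mu)\in C\}$ is closed and the restriction of $x(\cdot)$ to it is weakly continuous. By Baire's theorem, it suffices to cover $X$ by countably many good sets.

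The set $F^{-1}(0)$ is weakly closed by (H1), and so it is good.

If $F(w_0)\neq0$, choose a unit vector $v$ and $\lambda,r,L>0$ with $3rL\leqslant\lambda$ such that, on $B(w_0,2r)$, the map $F$ is $L$-Lipschitz and $\langle F(\cdot),v\rangle\leqslant-2\lambda$. We show that the closed ball with center $w_0$ and radius $r$ is good.

Take $x_k\rightharpoonup x$ as above, and $y\in K(\mu)$ with $\|y-x\|\leqslant r$. By (H2) and boundedness, there are positive $\varepsilon_k\to0$ such that $\langle F(x_k),z-x_k\rangle\geqslant-\lambda\varepsilon_k$ for all $z\in[x,y]$. For $w_k=x_k+\varepsilon_kv$ and large $k$,

$$\langle F(w_k),z-w_k\rangle\geqslant(-\lambda-3rL+2\lambda)\,\varepsilon_k\geqslant0 .$$

By (H1), $\langle F(x),y-x\rangle\geqslant0$. Since $K(\mu)$ is convex, $x\in S(\mu)$. By separability, countably many such balls cover $X\setminus F^{-1}(0)$. □
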